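# Exact Order of the Steady-State Error of Extended PID Control for Nonaffine Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Zhao (2025) proved that extended PID control with admissible gains stabilizes a class of uncertain nonaffine stochastic systems of relative degree $n$, with mean square steady-state error $O(\sigma^2)$, where $\sigma$ is the noise intensity at the setpoint. We ask how large the error of a given plant really is. Let $r$ be the largest distance from the equilibrium input $u^*$ at which $(u-u^*)^\top f\le\sigma^2$, the drift $f$ being evaluated at the setpoint. For admissible gains and every scalar plant of the class, the mean square error of the full state is shown to have exact order $r^2$, and for $n\ge2$ that of the output has exact order $r^4/\sigma^2$. The constants are uniform over the class and over $\sigma$, and no growth condition in $u$ is imposed. The same holds for multivariable plants with nondegenerate noise at the setpoint, under an angle condition that covers symmetric input Jacobians. For all these plants with $n\ge2$, the output error therefore stays bounded as $\sigma\to\infty$ exactly when the input nonlinearity grows at least cubically, and it tends to zero exactly when the growth is faster than cubic. We also find the leading constant as $r/\sigma\to0$, and show that for superlinear input nonlinearities and large noise a Hurwitz gain polynomial is enough.

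## 1 Introduction

PID control is commonly applied to plants whose models are poorly known, and a rigorous theory for uncertain nonlinear plants has developed over the last decade. Zhao and Guo gave explicit gain regions for second-order affine and nonaffine systems [2, 3]. Exact gain regions are now known for several deterministic classes [4, 5]. Stochastic plants whose noise vanishes at the setpoint were treated in [6].

If the noise persists at the setpoint, accuracy becomes the main issue. Zhao and Yuan [7] obtained upper bounds on the error for relative degree two and a bounded input Jacobian $\partial f/\partial u$. Qu and Zhao [1] allowed any relative degree and an unbounded Jacobian, and bounded the mean square error of the full state by $C\sigma^2$. For a special family of gains they also proved lower bounds. These have order $\sigma^2$ for a bounded Jacobian, and order $\sigma^2/(1+\sigma^{2\gamma})$ for a Jacobian of polynomial growth of degree $\gamma$. To our knowledge, these are the best lower bounds for this class.

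For $\gamma>1$ and large $\sigma$, the upper bound diverges while the lower bound tends to zero. Moreover, a lower bound for the full state says nothing about the output alone. This raises a question: *can stronger noise actually improve the tracking, and what is the true error of a given plant?*

We answer it in terms of one length $r$ attached to the input nonlinearity. The following statements concern admissible gains and scalar plants, or multivariable plants satisfying two further assumptions.

- The mean square error of the full state has order $r^2$, which grows with the noise (Theorem 1).
- For $n\ge2$, the mean square error of the output has order $r^4/\sigma^2$ (Theorem 2). Thus strong noise does improve output tracking when the input nonlinearity is steeper than cubic.
- The leading constant as $r/\sigma\to0$ is given by a first-order diffusion (Theorem 3). For superlinear nonlinearities and large noise this extends to all Hurwitz gain polynomials, including some for which the setpoint is unstable without noise.

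Theorem 1 also improves the dependence on $\sigma$ in the bounds of [1] for general multivariable plants, without the two further assumptions.

That noise can alter the effective gain of a nonlinearity is the classical idea of dither [8], and suppression of noise by noise is known in physics [9, 10]. Averaging through a Poisson equation is also standard [11]. The difficulty here is to make the estimates uniform over all monotone nonlinearities, with no bound on their derivatives, when state-dependent noise may destroy the higher moments.

We use the quadratic Lyapunov function of [1], Gordin's martingale decomposition [12], and reflection coupling [13, 14] with a Lyapunov weight as in [15]. We also borrow the freezing of coefficients on a short final interval from [16], and a monotonicity inequality from [17].

Section 2 formulates the problem. Sections 3 and 4 state the results for the full state and for the output, and Section 5 proves them. Section 6 gives examples and Section 7 concludes. Auxiliary lemmas are in the Appendix.

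## 2 Mathematical Formulation

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. For a random vector $Z$, let $\operatorname{Var}Z=\mathbf E|Z-\mathbf EZ|^2$. The notation $a\asymp b$ means $cb\le a\le Cb$.

The positive constants $c,C$ may change from line to line. They depend only on $(k_0,\dots,k_n,L,M)$, and also on $\kappa$ when Assumption 3 or 4 is used. Any further dependence is shown by a subscript.

### 2.2 The Control System

As in [1], consider
$$
\mathrm dx_i=x_{i+1}\,\mathrm dt\quad(1\le i<n),\qquad \mathrm dx_n=f(x;u)\,\mathrm dt+g(x)\,\mathrm dB,\tag{1}
$$
where $x_i,u\in\mathbb R^d$ and $B$ is an $m$-dimensional Brownian motion. The plant is called scalar if $d=1$. For a setpoint $y^*$, the output error is $e=y^*-x_1$ and the extended PID controller is
$$
u=k_0\int_0^te(s)\,\mathrm ds+k_1e+\dots+k_ne^{(n-1)},\qquad k_0,\dots,k_n>0.\tag{2}
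$$
Put $z^*=(y^*,0,\dots,0)$, and call $K(s)=\sum_{i=0}^nk_is^i$ the gain polynomial.

The loop is *globally stable* if $\sup_t\mathbf E[|x(t)|^2+|u(t)|^2]<\infty$ for every initial state. An *invariant law* is an invariant probability measure of the Markov process formed by $x$ and the integrator.

### 2.3 Assumptions

The first two assumptions describe the class of [1].

**Assumption 1.** For all $x,x',u$,
$$|f(x;u)-f(x';u)|\le L|x-x'|,\qquad \|g(x)-g(x')\|_{\rm HS}\le M|x-x'|.$$

**Assumption 2.** The Jacobian $\partial f/\partial u$ is continuous, and its symmetric part is at least $I_d$.

There is then a unique $u^*$ with $f(z^*;u^*)=0$. Set
$$G=g(z^*),\qquad \sigma=\|G\|_{\rm HS},\qquad \phi(v)=-f(z^*;u^*-v).$$
We take $\sigma>0$ throughout, the case $\sigma=0$ being settled in [1]. Note that
$$
\phi(0)=0,\qquad (v-v')^\top(\phi(v)-\phi(v'))\ge|v-v'|^2.\tag{3}
$$

Let $\mathcal E(t)=\min_{|v|=t}v^\top\phi(v)$. By (3), $\mathcal E(t)/t$ is continuous and increasing, and $\mathcal E(t)\ge t^2$. Define the *input radius* $r$ by $\mathcal E(r)=\sigma^2$. Then
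$$
0<r\le\sigma,\qquad v^\top\phi(v)\ge\sigma^2(|v|/r-1)\quad\text{for all }v.\tag{4}
$$

Some results need two more assumptions, with a constant $\kappa\ge1$.

**Assumption 3.** $GG^\top\ge\kappa^{-1}\sigma^2I_d$.

**Assumption 4.** $v'^\top\phi(v)\le\kappa\,[v^\top\phi(v)+v'^\top\phi(v')]$ for all $v,v'$.

**Remark 1.** Both hold with $\kappa=1$ for every scalar plant. Assumption 4 is a weak form of angle-boundedness [18], and it holds with $\kappa=1$ whenever $\frac{\partial f}{\partial u}(z^*;\cdot)$ is symmetric. Indeed, then $\phi=\nabla\Psi$ with $\Psi$ convex and $\Psi\ge\Psi(0)=0$, so $(v'-v)^\top\phi(v)\le\Psi(v')\le v'^\top\phi(v')$.

## 3 Steady-State Error of the Full State

**Definition 1** ([1]). Let $A$ be the companion matrix of $s^{n+1}+K(s)$, with last row $-(k_0,\dots,k_n)$, and let $\bar k=L\sum_ik_i+k_nM^2$. The gains are *admissible* if some matrix $P>0$ satisfies
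$$
P[0,\dots,0,1]^\top=[k_0,\dots,k_n]^\top,\qquad PA+A^\top P+2\bar kI_{n+1}<0.\tag{5}
$$

By [1, Proposition 2], this holds if $k_0^2$, $k_n^2-k_{n-1}$ and all $k_i^2-2k_{i-1}k_{i+1}$ with $1\le i<n$ exceed $\bar k$.

We compare the closed loop with the *reduced diffusion* in $\mathbb R^d$,
$$
\mathrm dU=-k_n\phi(U)\,\mathrm dt+k_nG\,\mathrm dB.\tag{6}
$$
It has a unique invariant law $\mu$ (Lemma 2), whose mean and variance we denote by $\bar u$ and $\operatorname{Var}\mu$.

**Theorem 1.** *Let Assumptions 1–2 hold and let the gains be admissible. Then the closed loop has a unique invariant law. From every initial state, the first and second moments converge to those of this law, which we mark by the subscript $\infty$. Moreover,*
$$
\mathbf E_\infty|x-z^*|^2\asymp\mathbf E_\infty|e^{(n-1)}|^2\asymp\operatorname{Var}_\infty u\asymp\operatorname{Var}\mu.\tag{7}
$$
*If $\rho$ is the largest radius such that $|\phi(v)|\le\sigma$ for all $|v|\le\rho$, then*
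$$
c\rho^2\le\operatorname{Var}\mu\le Cr^2.\tag{8}
$$
*If Assumptions 3–4 also hold, all quantities in (7) are $\asymp r^2$.*

**Remark 2.** Since $r\le\sigma$, the upper bound implies the steady-state bound of [1, Theorem 1]. Suppose next that $\|\partial f/\partial u\|\le R_0(1+|x|^\gamma+|u|^\gamma)$. Then $\sigma\le R_0\rho\,(1+|y^*|^\gamma+(|u^*|+\rho)^\gamma)$. Distinguishing whether $\rho\le\sigma^{1/(1+\gamma)}$ or not, we get
$$
\mathbf E_\infty|x-z^*|^2\ge\frac{c_{R_0,\gamma}\,\sigma^2}{1+|y^*|^{2\gamma}+|u^*|^{2\gamma}+\sigma^{2\gamma/(1+\gamma)}}.
$$
Proposition 3 of [1] has $\sigma^{2\gamma}$ as the last term of the denominator. Even without a growth condition, $\rho\to\infty$ as $\sigma\to\infty$, so the full-state error always diverges.

## 4 Output Tracking Performance

The main result is that the output obeys a different law.

**Theorem 2.** *Let $n\ge2$, let Assumptions 1–4 hold, and let the gains be admissible. Then for every $\sigma>0$,*
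$$
c\,\frac{r^4}{\sigma^2}\le\lim_{t\to\infty}\mathbf E|e^{(j)}(t)|^2\le C\,\frac{r^4}{\sigma^2},\qquad0\le j\le n-2.\tag{9}
$$
*The upper bound does not require Assumption 4.*

Since $r^4/\sigma^2=r^4/\mathcal E(r)$, and $r\to\infty$ as $\sigma\to\infty$, the following is immediate.

**Corollary 1.** *In Theorem 2, fix $f,y^*,M,\kappa$ and the gains, and let $g$ vary subject to Assumptions 1 and 3. As $\sigma\to\infty$, the output error $\mathbf E_\infty|e|^2$*

1. *has exact order $\sigma^2$ if and only if $\limsup_{t\to\infty}\mathcal E(t)/t^2<\infty$;*
2. *stays bounded if and only if $\liminf_{t\to\infty}\mathcal E(t)/t^4>0$;*
3. *tends to zero if and only if $\mathcal E(t)/t^4\to\infty$.*

**Remark 3.** Under the hypotheses of Theorem 2, we obtain a relation in which the nonlinearity no longer appears:
$$\sigma^2\,\mathbf E_\infty|e|^2\asymp(\operatorname{Var}_\infty u)^2.$$
Informally, $u$ moves over a range $r$ and forgets its past in time $r^2/\sigma^2$. The error is obtained from $u$ through the filter $s/K(s)$, which averages these fluctuations. The factor $s$, which comes from the integrator, removes their mean.

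To identify the constant in (9), take $U$ stationary and define
$$
D=\lim_{T\to\infty}\frac1T\operatorname{Var}\int_0^TU(t)\,\mathrm dt,\qquad H_j=\frac1{2\pi}\int_{\mathbb R}\frac{\omega^{2j+2}}{|K(\mathrm i\omega)|^2}\,\mathrm d\omega.
$$

**Theorem 3.** *Let $n\ge2$ and let Assumptions 1–3 hold. Suppose that either*

*(a) the gains are admissible, or*

*(b) $K$ is Hurwitz and $\mathcal E(t)\ge bt^2$ for all $t\ge r$, where $b=b(k_0,\dots,k_n,L,M)$ is the constant defined after (13).*

*Then the closed loop is globally stable and has an invariant law. Under every invariant law,*
$$
\Big|\mathbf E|e^{(j)}|^2-H_jD\Big|\le\eta(r/\sigma)\,\frac{r^4}{\sigma^2},\qquad0\le j\le n-2,\tag{10}
$$
*where the bounded function $\eta$ depends only on $(k_0,\dots,k_n,L,M,\kappa)$ and $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. Furthermore, $D\le Cr^4/\sigma^2$, and $D\ge cr^4/\sigma^2$ under Assumption 4.*

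**Remark 4.** If $K$ is Hurwitz and $\mathcal E(t)/t^2\to\infty$, then (b) holds for all large $\sigma$, and $r/\sigma\to0$. In this regime no inequality between the gains and $(L,M)$ is needed.

**Remark 5.** For $d=1$, the density $p$ of $\mu$ is proportional to $\exp\big(-\frac2{k_n\sigma^2}\int_0^v\phi\big)$. Integrating the Poisson equation in the proof of Lemma 4 once gives the classical formula
$$
D=\frac4{k_n^2\sigma^2}\int_{\mathbb R}\Big(\int_v^\infty(s-\bar u)p(s)\,\mathrm ds\Big)^2\frac{\mathrm dv}{p(v)}.\tag{11}
$$

**Remark 6.** Assumption 4 cannot be omitted from the lower bound in (9). Take $d=2$, $g=\sigma I_2/\sqrt2$ and $f=a(I_2+aJ)u$, where $a\ge1$ and $J$ is rotation by a right angle. Then $r^2=\sigma^2/a$ and $D=r^4\sigma^{-2}/(1+a^2)$. By (10), the output error is $o(r^4/\sigma^2)$ as $a\to\infty$.

## 5 Proof of the Main Results

As in [1], set $y_0=\int_0^t(x_1-y^*)\,\mathrm ds+u^*/k_0$, $y_1=x_1-y^*$, and $y_i=x_i$ for $i\ge2$. Write
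$$
Y=(y_0,\dots,y_n),\quad\xi=(y_0,\dots,y_{n-1}),\quad X=x-z^*,\quad v=\sum_{i=0}^nk_iy_i=u^*-u.
$$
Then $e^{(j)}=-y_{j+1}$, and $(\xi,v)$ are linear coordinates for $Y$. The closed loop has locally Lipschitz coefficients, and we denote its generator by $\mathcal L$. Moment inequalities drawn from Itô's formula are justified by stopping and Fatou's lemma. We have
$$
\mathrm dv=[-k_n\phi(v)+\beta]\,\mathrm dt+[k_nG+\Sigma]\,\mathrm dB,\qquad|\beta|+\|\Sigma\|_{\rm HS}\le C|X|,\tag{12}
$$
where $\beta=\sum_{i<n}k_iy_{i+1}+k_n[f(x;u)-f(z^*;u)]$ and $\Sigma=k_n[g(x)-G]$.

For admissible gains, let $V(Y)=\frac12Y^\top(P\otimes I_d)Y$. Since $\partial V/\partial y_n=v^\top$, we can write $V=V_0(\xi)+|v|^2/(2k_n)$, with $V_0$ a positive definite quadratic form. Put $\dot V_0=\sum_{i<n}\frac{\partial V_0}{\partial y_i}y_{i+1}$. Then
$$
Y^\top(PA\otimes I_d)Y=\dot V_0+k_n^{-1}v^\top\sum_{i<n}k_iy_{i+1}-|v|^2.
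$$
Hence (5) gives, with $b_0=1$ and some $c_0>0$,
$$
\dot V_0+k_n^{-1}v^\top\beta-b_0|v|^2\le-(c_0+k_nM^2)|Y|^2.\tag{13}
$$
Taking $v=0$ shows that $K$ is Hurwitz.

Suppose instead that $K$ is only known to be Hurwitz. Choose $C_1\ge1$ such that
$$k_n^{-1}v^\top\beta+(1+k_nM^2)|Y|^2\le C_1(|\xi|^2+|v|^2).$$
The Lyapunov equation for $K$ provides a positive definite quadratic form $V_0$ with $\dot V_0\le-C_1|\xi|^2+C_2|v|^2$. Thus (13) holds with $c_0=1$ and $b_0=C_1+C_2$. We set $b=2b_0$ in Theorem 3(b).

Finally, consider a stationary solution with finite second moments, extended to $t\in\mathbb R$. Since $K(\mathrm d/\mathrm dt)y_0=v$ and $K$ is Hurwitz,
$$
y_i(0)=\int_0^\infty a_i(t)v(-t)\,\mathrm dt,\qquad0\le i<n,\tag{14}
$$
where $a_i$ is the impulse response of $s^i/K(s)$. Here $\int a_0=1/k_0$ and $\int a_i=0$ for $i\ge1$.

Stationarity gives $\mathbf EX=0$. If $\mathsf m$ is the trace of the spectral measure of $v-\mathbf Ev$, then
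$$
\operatorname{Var}y_i=\int_{\mathbb R}\frac{\omega^{2i}}{|K(\mathrm i\omega)|^2}\,\mathsf m(\mathrm d\omega)\le C\operatorname{Var}v,\qquad0\le i\le n.\tag{15}
$$

### Proof of Theorem 1

*Step 1. Contraction.* Let $Y$ solve the closed-loop equations. Let $\hat Y$ solve them with the same noise and with extra terms $\alpha\,\mathrm dt+\Lambda\,\mathrm dB$ in the last equation. Put $\delta=Y-\hat Y$. By Assumptions 1–2, the drift of $V(\delta)$ is at most
$$\delta^\top(PA\otimes I_d)\delta+\bar k|\delta|^2+C|\delta||\alpha|+k_n\|\Lambda\|_{\rm HS}^2.$$
Therefore (5) yields
$$
\mathbf E|\delta(t)|^2\le Ce^{-ct}\mathbf E|\delta(0)|^2+C\sup_s\mathbf E\big[|\alpha(s)|^2+\|\Lambda(s)\|_{\rm HS}^2\big].\tag{16}
$$
The same calculation with $\hat Y=0$ gives $\mathcal LV\le k_n\sigma^2-c|Y|^2$. By Lemma 1, an invariant law exists, and every invariant law satisfies $\mathbf E|Y|^2\le C\sigma^2$. Uniqueness and convergence of moments follow from (16) with $\alpha=0$ and $\Lambda=0$.

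*Step 2. The first three quantities in (7).* By (16), the map $Y(0)\mapsto\mathbf E[v(t)\mid Y(0)]$ has Lipschitz constant $Ce^{-ct}$. With (15), this bounds the stationary covariance of $v$ at lag $t$ by $Ce^{-ct}\operatorname{Var}v$. So $\mathsf m$ has a density bounded by $C\operatorname{Var}v$, and there is a constant $\omega_0>0$ with
$$
\mathsf m(|\omega|\le\omega_0)\le\tfrac14\operatorname{Var}v.\tag{17}
$$
Since $\omega^{2n}/|K(\mathrm i\omega)|^2\ge c$ for $|\omega|\ge\omega_0$, (15) gives
$$c\operatorname{Var}v\le\mathbf E|y_n|^2\le\mathbf E|X|^2\le C\operatorname{Var}v.$$

*Step 3. Comparison with (6).* Drive stationary solutions $Y$ and $U$ by the same noise for $t\ge0$. By (3) and (12), the drift of $|v-U|^2$ is at most $-k_n|v-U|^2+C|X|^2$. Letting $t\to\infty$ and using Step 2,
$$\operatorname{Var}\mu\le2\operatorname{Var}v+C\mathbf E|X|^2\le C\mathbf E|X|^2.$$

Conversely, take $U$ stationary on $\mathbb R$. Let $\hat y_0$ be the stationary solution of $K(\mathrm d/\mathrm dt)\hat y_0=U$, and put $\hat y_i=\hat y_0^{(i)}$ and $\hat X=(\hat y_1,\dots,\hat y_n)$. As in (15), $\mathbf E|\hat X|^2\le C\operatorname{Var}\mu$.

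Comparing (6) with (12), we see that $\hat Y$ satisfies the equations of Step 1 with $\alpha=-\beta(\hat Y)/k_n$ and $\Lambda=-\Sigma(\hat Y)/k_n$. Both are bounded by $C|\hat X|$, so (16) gives $\mathbf E_\infty|X|^2\le C\operatorname{Var}\mu$. This proves (7). The remaining assertions follow from Lemma 2. ∎

### Proof of Theorem 3

Dividing $x-z^*$ and $u-u^*$ by $r$ preserves the gains, $L$, $M$, $\kappa$ and all hypotheses. We may therefore assume that
$$
r=1,\qquad\sigma=1/\varepsilon,\qquad h:=\varepsilon^2\in(0,1].\tag{18}
$$
A time subscript will denote fast time: $Y_t=Y(ht)$, $v_t=v(ht)$ and $U_t=U(ht)$. Let $\mathcal F_t$ be the corresponding filtration, and let $S_t$ be the semigroup of $U_t$.

Lemma 3 gives global stability and an invariant law. Lemma 4 gives the bounds on $D$, together with a corrector $\chi$ and a martingale $N$. It remains to prove (10). Below, $o(1)$ refers to $h\to0$, uniformly in the plant and the invariant law.

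Let $\Theta(Y)=(1+|Y|)\min\{1+|Y|,h^{-1}\}$. By Lemma 3, under any invariant law,
$$
\mathbf E\Theta^2\le C,\qquad\mathbf E[\Theta^2;\,|Y|>R]\le C(R^{-1}+h^2)\quad(R\ge1).\tag{19}
$$
Lemma 4(iii) also gives $|\chi(v)|\le C\Theta(Y)$.

*Step 1. One unit of fast time.* Start (6) at $U_0=v_0$, with the same noise as the closed loop. By (3) and (12),
$$
\mathbf E|v_t-U_t|^2\le Ch\int_0^t\mathbf E|Y_s|^2\,\mathrm ds,\qquad t\ge0.\tag{20}
$$
For deterministic initial states $Y,Y'$, a common noise and $t\le1$, Assumptions 1–2 and Gronwall's inequality give
$$
\mathbf E|Y_t|^2\le C(1+|Y|^2),\qquad\mathbf E|Y_t-Y_t'|^2\le C|Y-Y'|^2.
$$
Monotonicity of $f$ in $u$ then gives
$$\mathbf E|v_t-v_t'|^2\le|v-v'|^2+Ch|Y-Y'|^2.$$

For integers $l$, define $Z_l$ and, by the Markov property, a function $\mathcal R$:
$$
Z_l=\chi(v_{l+1})-\chi(v_l)+\int_l^{l+1}(v_s-\bar u)\,\mathrm ds,\qquad\mathbf E[Z_l\mid\mathcal F_l]=\varepsilon\mathcal R(Y_l).
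$$
If $v$ is replaced by $U$, then $Z_0$ becomes $N_1$, which has mean zero. The preceding estimates, Lemma 4(iii) and the Cauchy–Schwarz inequality therefore yield
$$
\begin{aligned}
|\mathcal R(Y)|&\le C\Theta(Y),\\
|\mathcal R(Y)-\mathcal R(Y')|&\le C(1+|Y|+|Y'|)\big(\varepsilon^{-1}|v-v'|+|\xi-\xi'|\big).
\end{aligned}\tag{21}
$$

*Step 2. Decomposition and upper bound.* From now on $Y$ is stationary. The variables $\tilde Z_l=Z_l-\varepsilon\mathcal R(Y_l)$ are stationary martingale differences, and $\mathbf E|\tilde Z_0|^2\le C$ by (19).

Let $a$ be one of the kernels in (14), and replace it on $((l-1)h,lh]$ by $a(lh)$. This replacement, and summation by parts of the terms containing $\chi$, each cost at most $Ch\int|a'|$ in $L^2$. Hence, in $L^2$,
$$
\int_0^\infty a(t)(v(-t)-\bar u)\,\mathrm dt=h\sum_{l\ge1}a(lh)\tilde Z_{-l}+\varepsilon\,\Xi+O(h),\tag{22}
$$
where $\Xi=h\sum_{l\ge1}a(lh)\mathcal R(Y_{-l})$.

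By orthogonality, the first term on the right has second moment
$$
h\Big(\int_0^\infty a^2\,\mathrm dt+O(h)\Big)\mathbf E|\tilde Z_0|^2.\tag{23}
$$
Also $\mathbf E|\Xi|^2\le C$ by (19) and (21). With $\xi^*=(\bar u/k_0,0,\dots,0)$, it follows that
$$
\mathbf E|\xi-\xi^*|^2\le Ch.\tag{24}
$$

The two main terms of (22) have bounds of the same order. The next two steps show that $\Xi$ is asymptotically deterministic.

*Step 3. Mixing.* Put $T=h^{-1/3}$. By (20) and Lemma 4(i), every Lipschitz function $\psi_1$ satisfies
$$
\mathbf E\big|\mathbf E[\psi_1(v_T)\mid\mathcal F_0]-\mu(\psi_1)\big|\le C\operatorname{Lip}(\psi_1)\big(\sqrt{hT}+T^{-1}\big)\le C\operatorname{Lip}(\psi_1)h^{1/3}.\tag{25}
$$
Now let $|\psi|\le1$ and $\operatorname{Lip}(\psi)\le1/\varepsilon$, and take $\psi_1=S_{1/T}\psi$. Then $\mu(\psi_1)=\mu(\psi)$, and Lemma 4(ii) gives $\operatorname{Lip}(\psi_1)\le Ch^{-1/6}$. Applying (20) on $[T,T+1/T]$, we get
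$$
\mathbf E\big|\mathbf E[\psi(v_{T+1/T})\mid\mathcal F_T]-\psi_1(v_T)\big|\le C\varepsilon^{-1}\sqrt{h/T}=Ch^{1/6}.
$$
Together with (25), stationarity and the tower property, this bounds the covariance of $\psi(v_0)$ and $\psi(v_t)$ by $Ch^{1/6}$ for $t\ge2T$. Thus
$$
\operatorname{Var}\Big(h\sum_{l\ge1}a(lh)\psi(v_{-l})\Big)\le C(h^{1/6}+hT)\le Ch^{1/6}.\tag{26}
$$

*Step 4. The variance of $\Xi$.* For large $R$, define in the coordinates $(\xi,v)$
$$\psi_R(v)=\mathcal R(\xi^*,v)\min\{1,(R+1-|v|)^+\}.$$
Since $|\xi^*|\le C$, (21) gives $|\psi_R|\le C_R$, $\operatorname{Lip}(\psi_R)\le C_R/\varepsilon$ and $|\psi_R(v)|\le C\Theta(Y)$.

On $\{|Y|\le cR\}$, with $c$ so small that $|v|\le R$ there, (21) also gives $|\mathcal R(Y)-\psi_R(v)|\le CR|\xi-\xi^*|$. By (19) and (24),
$$\mathbf E|\mathcal R(Y)-\psi_R(v)|^2\le C(R^2h+R^{-1}).$$
Applying (26) to the components of $\psi_R$, and noting that $d\le\kappa$, we obtain
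$$\operatorname{Var}\Xi\le C(R^2h+R^{-1})+C_Rh^{1/6}.$$
Letting $h\to0$ and then $R\to\infty$ shows that $\operatorname{Var}\Xi=o(1)$.

*Step 5. The martingale term.* By (25) and Kantorovich duality, we can choose $U_0$ with law $\mu$ such that $\mathbf E|U_0-v_0|\le Ch^{1/3}$ and $(U_0,Y_0)$ is independent of the future noise. Run (6) from this $U_0$ with the same noise. By (3) and (20), $\mathbf E|U_t-v_t|\le Ch^{1/3}$ for $t\le1$.

On $\{|Y_t|\le R,\ |U_t|\le R\}$ we use Lemma 4(iii). Off this event we use (19) and the moment bounds of Lemma 2. This gives
$$
\mathbf E|\chi(v_t)-\chi(U_t)|^2+\mathbf E|v_t-U_t|^2\le C_Rh^{1/3}+C/R,\qquad t\le1.
$$
Hence $\mathbf E|\tilde Z_0-N_1|^2=o(1)$, and Lemma 4(iv) yields $\mathbf E|\tilde Z_0|^2=D/h+o(1)$.

For $a=a_{j+1}$, the left side of (22) equals $y_{j+1}(0)$, which has mean zero. Taking variances, and using (23), Step 4 and Parseval's identity, we find
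$$\mathbf E|e^{(j)}|^2=H_jD+o(h).$$
Undoing the normalization multiplies all terms by $r^2$, which gives (10). The function $\eta$ is bounded by (24) and $D\le Ch$. ∎

### Proof of Theorem 2

Keep the normalization (18). The upper bound is (24), which did not use Assumption 4. By Theorem 3, there is a constant $h_0>0$ such that the lower bound holds for $h\le h_0$.

Let $h\ge h_0$, so that $\sigma\le C$. In stationarity $\operatorname{Var}v\ge c$, by Theorem 1. Itô's formula for $|v|^2$ gives $\mathbf E\,v^\top\phi(v)\le C$, so Assumption 4 gives $\mathbf E[(v(0)^\top\phi(v(s)))^+]\le C$. Itô's formula for $|v(t)-v(0)|^2$ now yields
$$
\int_{\mathbb R}2(1-\cos\omega t)\,\mathsf m(\mathrm d\omega)=\mathbf E|v(t)-v(0)|^2\le Ct.
$$
Averaging over $t\in[0,2/\Omega]$ gives $\mathsf m(|\omega|\ge\Omega)\le C/\Omega$.

Choose the constant $\Omega$ so that this is at most $\frac14\operatorname{Var}v$. By (17), the band $\omega_0\le|\omega|\le\Omega$ then carries at least half of $\mathsf m$. So (15) gives $\mathbf E|y_{j+1}|^2\ge c\ge ch$. ∎

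## 6 Examples

Take $d=1$, $n\ge2$, admissible gains, and $f=f_0(x)+f_1(u)$, with $f_0$ and $g$ satisfying Assumption 1. For a fixed setpoint and $\sigma\to\infty$, Theorems 1 and 2 give the following exact orders.

| $f_1(u)$ | Full-state mean square error | Output mean square error |
|---|---|---|
| $u+\tanh u$ or $u+\exp u$ | $\sigma^2$ | $\sigma^2$ |
| $u+\lvert u\rvert^\gamma u$, $\gamma>0$ | $\sigma^{4/(2+\gamma)}$ | $\sigma^{2(2-\gamma)/(2+\gamma)}$ |
| $u+u^3$ | $\sigma$ | $1$ |
| $\sinh u$ | $(\log\sigma)^2$ | $(\log\sigma)^4/\sigma^2$ |

Consider the critical case $f_1=u+u^3$ under classical PID, so that $n=2$ and $H_0=1/(2k_1k_2)$. After the substitution $v=(2k_2\sigma^2)^{1/4}s$, the density in (11) converges to a multiple of $e^{-s^4}$. Lemmas 2 and 4(iii) justify passing to the limit in (11), and Theorem 3 gives
$$
\lim_{\sigma\to\infty}\mathbf E_\infty|e|^2=\frac{\pi}{4\Gamma(5/4)\,k_1k_2^2}\int_0^\infty e^{s^4}\operatorname{erfc}(s^2)^2\,\mathrm ds\approx\frac{0.49}{k_1k_2^2}.
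$$
This limit does not depend on $k_0$, on $f_0$, or on the state dependence of $g$.

For case (b) of Theorem 3, let $n=2$, $f=2x_1+u+u^5$, $g=\sigma$, $y^*=0$ and $k_0=k_1=k_2=1$. Without noise, the linearized loop has characteristic polynomial $s^3+s^2-s+1$, so the setpoint is unstable. However, $K$ is Hurwitz. For large $\sigma$ the loop is globally stable, and $\mathbf E|e|^2\asymp\sigma^{-2/3}$ under every invariant law.

## 7 Conclusion

For admissible gains, the mean square steady-state errors of the full state and, when $n\ge2$, of the output have exact orders $r^2$ and $r^4/\sigma^2$. This holds for all scalar plants of [1], and for multivariable plants under Assumptions 3–4. Cubic growth of the input nonlinearity is the threshold beyond which strong noise drives the output error to zero, although the variance of the input still diverges.

The model assumes white noise in the input channel, exact derivatives and no saturation. How much of the effect survives a finite actuator bandwidth remains open, as does the exact output error without Assumptions 3–4.

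## Appendix

**Lemma 1.** *Consider an autonomous SDE with locally Lipschitz coefficients. Let $W\ge0$ be $C^2$, let $Q\ge0$ be continuous, and suppose that both tend to infinity at infinity. If $\mathcal LW\le C_0-Q$, then solutions are global, an invariant law exists, and $\mathbf EQ\le C_0$ under every invariant law.*

*Proof.* The first two assertions are Khasminskii's criteria [19, Chapter 3]. For a solution started at $z$, Itô's formula gives
$$\frac1T\int_0^T\mathbf E_z\min\{Q,R\}\,\mathrm dt\le\min\{R,\ C_0+W(z)/T\}.$$
Integrate against an invariant law, let $T\to\infty$, and then let $R\to\infty$. ∎

**Lemma 2.** *Under Assumption 2, (6) has a unique invariant law $\mu$, and under this law*
$$\mathbf E\,U^\top\phi(U)\le k_n\sigma^2/2,\qquad\mathbf E|U|^p\le C_pr^p\quad(p\ge1),\qquad\operatorname{Var}\mu\ge c\rho^2.$$
*If Assumptions 3–4 also hold, then $\operatorname{Var}\mu\ge cr^2$.*

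*Proof.* The generator $\mathcal L_0$ of (6) satisfies $\mathcal L_0|v|^2=k_n^2\sigma^2-2k_nv^\top\phi(v)$. By (4),
$$
\mathcal L_0|v|^{p+1}\le(p+1)k_n\sigma^2|v|^{p-1}(C_p-|v|/r)\le\frac{(p+1)k_n\sigma^2}{2r}\,(C_p'r^p-|v|^p).
$$
Lemma 1 gives existence and the first two bounds. Uniqueness follows from (3), by driving two solutions with the same noise.

For $|v|=\rho$, monotonicity gives $v^\top\phi(U)\le U^\top\phi(U)+\sigma(|U|+\rho)$. Maximizing over $v$ and using $\rho,r\le\sigma$, we get $\mathbf E|\phi(U)|\le C\sigma^2/\rho$. In particular $\phi(U)$ is integrable, and $\mathbf E\phi(U)=0$ by stationarity.

Let $\Pi$ be an orthogonal projection, and let $\psi(v)=(a^2+|\Pi(v-\bar u)|^2)^{1/2}$ with $a>0$. Its gradient has norm at most one and lies in the range of $\Pi$. Its Hessian is bounded and is at least $a^2\psi^{-3}\Pi$. From $\mathbf E\mathcal L_0\psi(U)=0$ and Jensen's inequality,
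$$\mathbf E|\Pi\phi(U)|\ge\tfrac12k_n\|\Pi G\|_{\rm HS}^2\,a^2(a^2+\operatorname{Var}\mu)^{-3/2}.$$
Taking $\Pi=I_d$ and $a\to0$ shows that $\operatorname{Var}\mu>0$. Taking $a^2=\operatorname{Var}\mu$ then gives
$$
\mathbf E|\Pi\phi(U)|\,\sqrt{\operatorname{Var}\mu}\ge c\|\Pi G\|_{\rm HS}^2.\tag{27}
$$
With $\Pi=I_d$, this yields $\operatorname{Var}\mu\ge c\rho^2$.

Finally, choose a unit vector $\theta$ with $r\theta^\top\phi(r\theta)=\sigma^2$. Assumption 4 gives $r\theta^\top\phi(U)\le\kappa(U^\top\phi(U)+\sigma^2)$. Hence
$$\mathbf E|\theta^\top\phi(U)|=2\mathbf E(\theta^\top\phi(U))^+\le C\sigma^2/r.$$
Now apply (27) with $\Pi=\theta\theta^\top$ and use Assumption 3. ∎

**Lemma 3.** *Suppose that Assumptions 1–2, (18), and one of conditions (a), (b) of Theorem 3 hold. Then the closed loop is globally stable and has an invariant law. Every invariant law satisfies*
$$\mathbf E\big[|Y|^2\min\{|Y|,h^{-2}\}^3\big]\le C.$$

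*Proof.* In case (a) with $h>1/2$, this follows from Step 1 of the proof of Theorem 1. In case (b), $h\le1/b\le1/2$. So assume $h\le1/2$.

Write $s=|v|$, $\theta=v/s$ and $q=\theta^\top\phi(v)-b_0s$. Then
$$
q\ge-b_0\quad(s<1),\qquad q\ge\frac1{2h}\quad(s\ge1).\tag{28}
$$
Indeed, let $s\ge1$. In case (a), (3) gives $q\ge h^{-1}-1$. In case (b), $\theta^\top\phi(v)\ge\max\{2b_0s,h^{-1}\}$.

We flatten the quadratic Lyapunov function in the $v$ direction. Put $\ell=h^{-1/4}$ and $\bar s=\min\{s,\ell\}$. Define $w$ by $w(0)=w'(0)=0$ and $w''(s)=h\bar s^4\le1$. Thus $w'=hs^5/5$ for $s\le\ell$, and $w'=s-4\ell/5$ for $s\ge\ell$. It follows that
$$
w'\le sw''\le5w',\qquad sw'\le6w,\qquad0\le s-w'\le\bar s.\tag{29}
$$
Let $W=V_0(\xi)+w(|v|)/k_n$. Since $s^2w''/30\le w\le s^2/2$,
$$
W\le C|Y|^2,\qquad|Y|^2\le C(W+\ell^2),\qquad W\ge c\ell^2\ \text{ if }|Y|\ge\ell.\tag{30}
$$

The Hessian of $w(|v|)$ is at most $w''I_d$, and $\|g\|_{\rm HS}^2\le2h^{-1}+2M^2|Y|^2$. By (12), (13), (28) and (29),
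$$
\begin{aligned}
\mathcal LW&\le\dot V_0+w'\theta^\top(k_n^{-1}\beta-b_0v)-w'q+k_nw''(h^{-1}+M^2|Y|^2)\\
&\le-c_0|Y|^2+C\bar s|Y|+k_n\bar s^4-w'q\\
&\le-\tfrac{c_0}2|Y|^2+C(1+\bar s^4)-\tfrac1{10}\bar s^5.
\end{aligned}
$$
In particular $\mathcal LW\le C-cW$, which with (30) gives global stability. Lemma 1 gives an invariant law, and $\mathbf E[|Y|^2+\bar s^5]\le C$ under every such law.

The quadratic variation of $W$ has rate at most $w'^2\|g\|_{\rm HS}^2$. By (29), $w'^2\le6ww''\le CWh\bar s^4$. On $\{W\le\ell^2\}$, (30) gives $\|g\|_{\rm HS}^2\le C/h$, so the rate there is at most $CW\bar s^4$.

Let $F(0)=0$ and $F'(t)=\min\{t,\ell^2\}^{12}$. Since $F'$ is Lipschitz and piecewise $C^1$, Itô's formula and the proof of Lemma 1 apply to $F(W)$. We get
$$
\mathcal LF(W)\le F'(W)\Big(-\tfrac{c_0}2|Y|^2+C(1+\bar s^4)-\tfrac1{10}\bar s^5\Big)\le C-\tfrac{c_0}4F'(W)|Y|^2,
$$
where the last step uses $W\le C|Y|^2$. Hence $\mathbf E[F'(W)|Y|^2]\le C$.

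On $\{|Y|\ge\ell\}$ we have $F'(W)\ge c\ell^{24}=ch^{-6}$. On $\{|Y|<\ell\}$ we have $s\le C\bar s$ and $|\xi|^2\le C\min\{W,\ell^2\}$, so
$$|Y|^5\le C\bar s^5+C|Y|^2(1+F'(W)).$$
These two bounds prove the lemma. ∎

**Lemma 4.** *Suppose that Assumptions 2–3 and (18) hold. Let $S_t$ be the semigroup of $U_t=U(ht)$, and let $\chi(v)=\int_0^\infty(\mathbf E_vU_t-\bar u)\,\mathrm dt$. Then, for $t>0$:*

*(i) $|S_t\psi(v)-S_t\psi(v')|\le Ct^{-1}\operatorname{Lip}(\psi)(1+|v|^2+|v'|^2)$.*

*(ii) $\operatorname{Lip}(S_t\psi)\le Ct^{-1/2}\sup|\psi|$.*

*(iii) $|\chi(0)|\le C$ and $|\chi(v)-\chi(v')|\le C\min\{1+|v|+|v'|,h^{-1}\}\,|v-v'|$.*

*(iv) The process $N_t=\chi(U_t)-\chi(U_0)+\int_0^t(U_s-\bar u)\,\mathrm ds$ is a martingale. The limit $D$ exists, and $\mathbf E|N_t|^2=tD/h$ if $U_0$ has law $\mu$. Moreover $D\le Ch$, and $D\ge ch$ under Assumption 4.*

*Proof. Step 1. Coupling.* By (3), two solutions with the same noise approach each other at rate $k_nh$. So $\chi$ is well defined, $\mu(\chi)=0$, and $\operatorname{Lip}(\chi)\le1/(k_nh)$.

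The diffusion matrix $k_n^2hGG^\top$ of $U_t$ has trace $k_n^2$ and is at least $\nu I_d$, where $\nu=k_n^2/\kappa$. Split the noise into an isotropic part with covariance $\nu I_d$ and an independent remainder. Couple two solutions $U,U'$ by reflecting the first part in the hyperplane orthogonal to $U-U'$ and sharing the second. After they meet, let them move together. Put
$$\Delta=|U-U'|,\qquad\zeta=(1+|U|^2+|U'|^2)^{1/2}.$$

Before the meeting time, Itô's formula, (3) and (4) show that:

- $\Delta$ has nonpositive drift, and its martingale part is $2\sqrt\nu$ times a Brownian motion;
- the drift of $\zeta$ is at most $[k_n^2-k_n(|U|+|U'|-2)]/\zeta\le-k_n+C/\zeta$;
- the covariation of $\Delta$ and $\zeta$ has rate $2\nu\Delta/\zeta$.

The first fact gives $\mathbf P(\Delta_t>0)\le C\Delta_0/\sqrt t$, which proves (ii).

The drift of $\Delta\zeta$ is at most $\Delta(-k_n+C/\zeta)$. Since $\Delta\le2\zeta$, this is at most $-k_n\Delta/2+C\mathbf 1_{\{\Delta\le C\}}$. The drift of $1-e^{-\Delta}$ is at most $-2\nu e^{-\Delta}$. So, for a large constant $C'$, the drift of $\Delta\zeta+C'(1-e^{-\Delta})$ is at most $-k_n\Delta/2$. As $\mathbf E\Delta_t$ is nonincreasing,
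$$
t\,\mathbf E\Delta_t\le\int_0^\infty\mathbf E\Delta_s\,\mathrm ds\le C\Delta_0\zeta_0.\tag{31}
$$
This proves (i) and the Lipschitz bound in (iii). The bound on $\chi(0)$ follows from $\mu(\chi)=0$ and Lemma 2.

*Step 2. The martingale.* The Markov property shows that $N$ is a martingale. Let $U_0$ have law $\mu$. Then $N$ has stationary increments, so $\mathbf E|N_t|^2=t\tilde D$, where $\tilde D=\mathbf E|N_1|^2\le C$ by (iii) and Lemma 2. Since $\chi(U_t)$ is bounded in $L^2$, the limit $D$ exists and equals $h\tilde D$.

On each ball, the martingale property identifies $\chi$ with the classical solution of the Dirichlet problem for the Poisson equation $h\mathcal L_0\chi=\bar u-v$. This equation is uniformly elliptic with locally Lipschitz coefficients. Hence $\chi\in C^2$, and Itô's formula gives
$$
\tilde D=k_n^2h\int\|(\nabla\chi)G\|_{\rm HS}^2\,\mathrm d\mu\ge\nu\int\|\nabla\chi\|_{\rm HS}^2\,\mathrm d\mu.\tag{32}
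$$

*Step 3. The lower bound.* By (3), a Cameron–Martin shift $\vartheta$ of the fast-time Brownian path moves $U_t$ by at most $k_n\int_0^t|\dot\vartheta|\,\mathrm ds$. The Gaussian Poincaré inequality on Wiener space therefore gives
$$\operatorname{Var}(\chi(U_t)\mid U_0)\le k_n^2t\,\mathbf E\big[\|\nabla\chi(U_t)\|_{\rm HS}^2\mid U_0\big].$$
By (32), $\operatorname{Var}_\mu\chi\le Ct\tilde D+\operatorname{Var}_\mu(S_t\chi)$.

In the coupling of Step 1, (iii) and (31) give
$$|S_t\chi(v)-S_t\chi(v')|^2\le C\,\mathbf E\Delta_t\;\mathbf E\zeta_t^3\le Ct^{-1}\zeta_0^2\,\mathbf E\zeta_t^3.$$
Integrate against $\mu\otimes\mu$. Both marginals keep the law $\mu$, so Lemma 2 yields $\operatorname{Var}_\mu(S_t\chi)\le C/t$. Optimizing in $t$, we obtain $\operatorname{Var}_\mu\chi\le C\tilde D^{1/2}$.

Under Assumption 4, Itô's formula and Lemma 2 give
$$\mathbf E|U_t-U_0|^2\le\int_0^t\Big(2k_nh\,\mathbf E\big(U_0^\top\phi(U_s)\big)^++k_n^2\Big)\mathrm ds\le Ct.$$
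Take $L^2$ norms in the identity
$$t(U_0-\bar u)=N_t-\chi(U_t)+\chi(U_0)-\int_0^t(U_s-U_0)\,\mathrm ds.$$
Since $\operatorname{Var}\mu\ge c$ by Lemma 2,
$$ct\le(t\tilde D)^{1/2}+C\tilde D^{1/4}+Ct^{3/2}.$$
Choosing $t$ to be a small constant gives $\tilde D\ge c$. ∎
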